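\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\DeclarePairedDelimiter{\nint}\lfloor\rceil
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{con}[theorem]{Condition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of MSE Consistency for Privacy-preserving Estimators from Partitioned and Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Zhou, Li, Honaker and Shen estimate a group mean difference under differential privacy from a censored Gaussian likelihood with sanitized statistics. Their main theorem bounds the mean squared error (MSE) in terms of the number of partitions $P$ and the privacy budget. We give a short, non-asymptotic proof. A tangent-line inequality bounds the error of the estimate by the error of the sanitized statistics, and a direct moment calculation bounds the latter. The argument covers all four sanitization schemes, Laplace and Gaussian noise, the maximum likelihood estimate and the posterior mean, and a fixed or estimated variance. It also removes a restriction on the censoring proportions. Noise can leave the likelihood without a maximizer, so we specify a default value for degenerate releases and show that one is necessary.

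\vspace{6pt}
\noindent\textbf{keywords}: partitioning and censoring (PAC), differential privacy, MSE consistency, private quantile, log-concavity
\end{abstract}

\section{Introduction}
\subsection{Background}
Outcomes of online experiments, such as clicks and purchases, are mostly zero and occasionally very large. This makes their means costly to release under differential privacy (DP). \citet{liu2023} split the data into $P$ parts, compute a difference of group means in each part, and censor the lowest $\alpha$ and highest $\beta$ fractions of these differences. They then sanitize the statistics in the resulting Gaussian likelihood by one of four schemes, called 6S, 6SDD, 4S and 4SDD.

Their main result (Theorem 6 there) concerns the estimate $\hat\theta^*$ of the mean difference $\theta$ computed from the sanitized likelihood. It assumes that $5\alpha/4+\beta<1$ and that $\hat\theta^*$ is continuous in the sanitized statistics. As $P\to\infty$ with a constant or growing budget, it states that
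\begin{equation}\label{eqn:target}
\E(\hat\theta^*-\theta)^2=
\begin{cases}
O(P^{-1}+P^{-3/2}\epsilon^{-1})&\text{under $\epsilon$-DP},\\
O(P^{-1}+P^{-3/2}\rho^{-1/2})&\text{under $\rho$-zero-concentrated DP}.
\end{cases}
\end{equation}

\subsection{Our Contributions}
\emph{First}, we prove Eqn \eqref{eqn:target} by comparing the sanitized likelihood at the estimate with its value at the truth. The non-private estimator never appears. Neither does a limit distribution, a Taylor remainder or a derivative of the estimator.
\emph{Second}, the same inequality handles the posterior mean and an estimated variance. The original calculation is carried out for the maximum likelihood estimate (MLE) with the variance held fixed.
\emph{Third}, we need only $\alpha+\beta<1$, we do not assume continuity, and our bound is uniform in the raw sample size $n$.
\emph{Finally}, we make explicit what is reported when noise makes the statistics degenerate, and show that Eqn \eqref{eqn:target} fails without such a rule.

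\subsection{Related Work}
The closest work is the proof of \citet{liu2023}, and we know of no other proof of their theorem. It passes through a limit law for spacings, an MSE theorem for private quantiles and a four-part corollary. It then expands the estimator about the non-private MLE, obtains six partial derivatives by implicit differentiation, and bounds them case by case, which is where $5\alpha/4+\beta<1$ enters. It also discards the remainder of the expansion and reads second moments off limits in distribution. We use none of its intermediate results.

The coordinates in which a censored Gaussian log-likelihood is concave are due to \citet{olsen1978}. Using concavity in place of expansions is a classical idea, developed for likelihood and Bayes estimators by \citet{hjort1993}. Our treatment of the posterior mean rests on a weak form of an inequality of \citet{fradelizi1997}.

PrivateQuantile is due to \citet{smith2011}. \citet{lalanne2023} analyze it by bounding the rank error through the gaps between order statistics and then passing to the population quantile. We follow that plan, but use a block of gaps near the target instead of the smallest gap, which avoids a logarithmic factor. \citet{zhou2025} also consider the MSE of PrivateQuantile. \citet{ramsay2025} give finite-sample bounds for a different private aggregator, a modified winsorized mean.

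Section \ref{sec:prelim} lists the standard facts we use, and Section \ref{sec:method} defines the estimators. The results are stated in Section \ref{sec:theory}, their scope is discussed in Section \ref{sec:disc}, and complete proofs follow the references.

\section{Preliminaries}\label{sec:prelim}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$.
\begin{itemize}
\item[(F1)] We have $-1<\lambda'<0$ \citep{sampford1953}. Thus $\log\Phi$ is concave and $\lambda$ is 1-Lipschitz.
\item[(F2)] Let $F_P$ be the empirical distribution function of $P$ independent standard normal variables, and let $D=\sup|F_P-\Phi|$. Then $\Pr(D>t)\le2e^{-2Pt^2}$ \citep{massart1990}.
\item[(F3)] Let $U_1<\dots<U_P$ be uniform order statistics on $(0,1)$. Then $U_{i+k}-U_i$ has the Beta$(k,P+1-k)$ law. The variables $\log(U_{j+1}/U_j)$ and $\log\{(1-U_j)/(1-U_{j+1})\}$ are exponential with means $1/j$ and $1/(P-j)$ \citep[Chapter 2]{david2003}.
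\item[(F4)] A positive log-concave probability density $f$ on an open convex subset of $\mathbb R$ or $\mathbb R^2$, with mean $\bar x$, satisfies $\sup f\le16f(\bar x)$.
\end{itemize}
\citet{fradelizi1997} gives the sharp constant in (F4), but this version is immediate. Integrating $\sqrt{f(x)f(y)}\le f((x+y)/2)$ over $x$ gives $\sqrt{f(y)}\int\!\sqrt f\le4$. Jensen's inequality for the convex function $f^{-1/2}$ gives $\int\!\sqrt f\ge f(\bar x)^{-1/2}$.

\section{Methods}\label{sec:method}
\subsection{Problem Setting}
As in the theorem of \citet{liu2023}, the partition-level differences are
\[
z_j=\theta+\tau x_j,\qquad \tau^2=\sigma^2P/n,\qquad j=1,\dots,P,
\]
where the $x_j$ are independent standard normal variables and $n\ge P$. We write $\kappa=\epsilon$ under $\epsilon$-DP and $\kappa=\sqrt\rho$ under $\rho$-zero-concentrated DP. Each sanitized statistic receives a fixed share of the budget.

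\subsection{Sanitization of the censored likelihood}
PrivateQuantile at level $q$ draws $J\in\{1,\dots,P-1\}$ with
\[
\Pr(J=j\mid\mathbf z)\propto(z_{(j+1)}-z_{(j)})\,e^{-\kappa'|j-qP|}
\]
and returns a uniform point of $(z_{(J)},z_{(J+1)})$. Here $\kappa'$ is a fixed multiple of $\kappa$. Let $l^*$ and $u^*$ be the outputs at levels $\alpha$ and $1-\beta$.

The two \emph{cut points} are $z_{(\nint{\alpha P})}$ and $z_{(\nint{(1-\beta)P})}$ in 6S and 4S, and $l^*$ and $u^*$ in 6SDD and 4SDD. Let $P_l$ count the $z_j$ at or below the first cut point, and $P_u$ those at or above the second. Let $s_k$ be the sum of $z_j^k$ over the remaining points. The released sums are
\[
s_1^*=s_1+|u^*-l^*|\,\xi_1/\kappa,\qquad s_2^*=s_2+\max(l^{*2},u^{*2})\,\xi_2/\kappa,
\]
and the released counts are
\[
(P_l^*,P_u^*)=\begin{cases}(P_l+\xi_3/\kappa,\;P_u+\xi_4/\kappa)&\text{in 6S and 6SDD},\\
(\nint{\alpha P},\;\nint{\beta P})&\text{in 4S and 4SDD}.\end{cases}
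\]
The $\xi_i$ are independent centered Laplace or Gaussian variables of fixed scale. With $P_c^*=P-P_l^*-P_u^*$, the sanitized log-likelihood at mean $t$ and standard deviation $v$ is
\begin{equation}\label{eqn:ll}
ll^*(t,v)=P_l^*\log\Phi\Big(\frac{l^*-t}{v}\Big)+P_u^*\log\Phi\Big(\frac{t-u^*}{v}\Big)-P_c^*\log v-\frac{s_2^*-2ts_1^*+P_c^*t^2}{2v^2}.
\end{equation}

\subsection{Likelihood-based estimators}\label{sec:est}
The estimate $\hat\theta^*$ is the MLE or the posterior mean of $t$. With the \emph{variance fixed}, $v=\tau$ and the prior on $t$ is flat. With the \emph{variance estimated}, $v$ is free and the prior is $dt\,dv/v$, as in \citet{liu2023}.

Noise can make Eqn \eqref{eqn:ll} unbounded above, for instance when $P_u^*>P$. Put $c_0=1-\alpha-\beta$. We call a release \emph{regular} if
\[
P_l^*\ge0,\qquad P_u^*\ge0,\qquad P_c^*\ge c_0P/2,
\]
and, when the variance is estimated, $P_c^*s_2^*>s_1^{*2}$. Otherwise it is \emph{degenerate}, and $\hat\theta^*$ may be any point between $l^*$ and $u^*$. For 4S and 4SDD with the variance fixed, every release is regular once $P\ge2/c_0$.

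\section{Theoretical Analysis}\label{sec:theory}
The sanitization error and the total error are measured by
\[
\eta=(1+\kappa^{-1})/P\qquad\text{and}\qquad\delta=P^{-1/2}+\eta.
\]
The constants $C$ and $P_0$ depend only on $\alpha$, $\beta$ and the budget shares, and $C$ may change between occurrences. We write $X=O_*(b)$ if $(\E|X|^p)^{1/p}\le C_pb$ for every $p\ge1$, where $C_p$ may also depend on $p$. Such bounds add and multiply, by the Minkowski and H\"older inequalities, with no need for independence.

\begin{con}\label{con}
$\alpha,\beta>0$, $\alpha+\beta<1$, $P\ge P_0$ and $P\kappa\ge\log^2P$.
\end{con}

We assume Condition \ref{con} throughout. Its last requirement holds for large $P$ whenever the budget is constant or growing.

\subsection{Accuracy of PrivateQuantile and of the sanitized statistics}
\begin{lemma}[Rank and location error of PrivateQuantile]\label{lem:pq}
Let $q\in\{\alpha,1-\beta\}$, and suppose PrivateQuantile draws $J$ and returns $\theta+\tau y$. Then
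\[
J/P=q+O_*(\eta),\qquad y=\Phi^{-1}(q)+O_*(\delta).
\]
The same holds for the sample quantile, with $J=\nint{qP}$ and $y=x_{(J)}$.
\end{lemma}

For a unit of length $r>0$, define the standardized release
\[
S_r=(a,b,l,u,m_1,m_2)=\Big(\frac{P_l^*}{P},\frac{P_u^*}{P},\frac{l^*-\theta}{r},\frac{u^*-\theta}{r},\frac{s_1^*-\theta P_c^*}{Pr},\frac{s_2^*-2\theta s_1^*+\theta^2P_c^*}{Pr^2}\Big),
\]
and put $c=1-a-b$. We take $r=\tau$ unless stated otherwise. The population counterpart of $S_\tau$ is $S^0=(\alpha,\beta,l_0,u_0,\mu_1,\mu_2)$, where $l_0=\Phi^{-1}(\alpha)$, $u_0=\Phi^{-1}(1-\beta)$ and $\mu_k=\int_{l_0}^{u_0}x^k\phi(x)\,dx$. Explicitly,
\begin{equation}\label{eqn:mu}
\mu_1=\phi(l_0)-\phi(u_0),\qquad\mu_2=c_0+l_0\phi(l_0)-u_0\phi(u_0).
\end{equation}

\begin{lemma}[Error of the sanitized statistics]\label{lem:stat}
Let $\nu=1+|\theta|/\tau$. In all four schemes,
\[
(a,b)=(\alpha,\beta)+O_*(\eta),\qquad(l,u)=(l_0,u_0)+O_*(\delta),\qquad m_k=\mu_k+O_*(\delta+\eta\nu^k)\quad(k=1,2).
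\]
\end{lemma}

\subsection{MSE consistency of the likelihood-based estimators}
The next lemma is deterministic. Let $\Delta=|S_\tau-S^0|$, let $\Delta_1$ be the same distance with the last coordinate omitted, and let $R=1+|l|+|u|+|m_1|+|m_2|^{1/2}$.

\begin{lemma}[From the statistics to the estimate]\label{lem:det}
For every release, the MLE and the posterior mean satisfy
\[
|\hat\theta^*-\theta|\le
\begin{cases}
C\tau(\Delta_1+P^{-1/2})&\text{with the variance fixed},\\
C\tau\min(\Delta+P^{-1/2},\,R)&\text{with the variance estimated}.
\end{cases}
\]
\end{lemma}

Since this bound has no exceptional set, we can square it and take expectations.

\begin{theorem}[MSE consistency of likelihood-based estimators]\label{thm}
For each of 6S, 6SDD, 4S and 4SDD, with Laplace or Gaussian noise, the MLE and the posterior mean satisfy
\[
\E(\hat\theta^*-\theta)^2\le C\Big(\frac{\sigma^2}{n}+\tau^2\eta^2+B\Big),\qquad
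B=\begin{cases}\theta^2\eta^2&\text{with the variance fixed},\\
\min(\theta^2\eta,\;\theta^4\eta^2/\tau^2)&\text{with the variance estimated}.\end{cases}
\]
In particular, fix $\theta$ and $\sigma$ and let the budget be bounded away from zero. Then the MSE is $O(P^{-1})$ uniformly in $n\ge P$, and Eqn \eqref{eqn:target} holds. If the variance is fixed, or $\tau$ is bounded away from zero, this remains true uniformly over $\kappa\ge P^{-1/2}$.
\end{theorem}

By convexity, the bound also holds for the average of a fixed number of repeated sanitizations.

The particular default in Section \ref{sec:est} matters little. In the two cases of the theorem's last sentence, Lemma \ref{lem:stat} and Markov's inequality show that a degenerate release has probability $O(P^{-k})$ for every $k$. By the Cauchy--Schwarz inequality, any default whose fourth moment grows at most polynomially in $P$ then gives the same $O(P^{-1})$ rate. Some default is needed, however, and so is some lower bound on the budget.

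\begin{prop}[Two necessary qualifications]\label{prop}
Consider the MLE with the variance fixed.
\begin{itemize}
\item[(1)] In 6S and 6SDD, reporting the maximizer whenever it exists gives infinite MSE.
\item[(2)] In 4S, the MSE is at least $\tau^2/(CP^2\kappa^2)$. Hence Eqn \eqref{eqn:target} does not hold uniformly over all vanishing budgets.
\end{itemize}
\end{prop}

\section{Discussion}\label{sec:disc}
The two censoring terms are the only non-explicit part of the estimation problem. Both are concave, so they can be replaced by their tangent lines, and the uncensored observations supply all the curvature that is needed. This is why $\alpha+\beta<1$ suffices.

Like the theorem of \citet{liu2023}, Theorem \ref{thm} takes the partition-level differences to be exactly Gaussian. It concerns the accuracy of the procedures as specified there, including the range $1\le J\le P-1$ in PrivateQuantile. We do not examine their privacy guarantees or the error of the normal approximation.

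\begin{thebibliography}{99}
\bibitem[David and Nagaraja(2003)]{david2003} H.~A. David and H.~N. Nagaraja. \emph{Order Statistics}, 3rd edition. Wiley, 2003.
\bibitem[Fradelizi(1997)]{fradelizi1997} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Archiv der Mathematik}, 69:515--522, 1997.
\bibitem[Hjort and Pollard(1993)]{hjort1993} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.
\bibitem[Lalanne et~al.(2023)]{lalanne2023} C.~Lalanne, A.~Garivier and R.~Gribonval. Private statistical estimation of many quantiles. arXiv:2302.06943, 2023.
\bibitem[Liu et~al.(2023)]{liu2023} F.~Liu, R.~Zhou, Y.~P. Li, J.~Honaker and M.~Shen. Privacy-preserving inference of group mean difference in zero-inflated right skewed data with partitioning and censoring. arXiv:2304.04359, 2023.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.
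\bibitem[Olsen(1978)]{olsen1978} R.~J. Olsen. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. \emph{Econometrica}, 46:1211--1215, 1978.
\bibitem[Ramsay and Spicker(2025)]{ramsay2025} K.~Ramsay and D.~Spicker. Improved subsample-and-aggregate via the private modified winsorized mean. arXiv:2501.14095, 2025.
\bibitem[Sampford(1953)]{sampford1953} M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132, 1953.
\bibitem[Smith(2011)]{smith2011} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{Proceedings of STOC}, pages 813--822, 2011.
\bibitem[Zhou and Liu(2025)]{zhou2025} R.~Zhou and F.~Liu. PRECISE: PRivacy-loss-Efficient and Consistent Inference based on poSterior quantilEs. arXiv:2502.00192, 2025.
\end{thebibliography}

\clearpage
\section*{Supplementary Materials: Proofs}

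\subsection*{Proof of Lemma \ref{lem:pq}}
\begin{proof}
\emph{Rank.} For the sample quantile there is nothing to prove. For PrivateQuantile, put $k=\lceil1/\kappa'\rceil+2$, so that $3\le k\le CP\eta\le CP/\log^2P$. Let $g_j=x_{(j+1)}-x_{(j)}$, $i=\lfloor qP\rfloor$ and $W=g_i+\dots+g_{i+k-1}$. These $k$ gaps contribute at least $We^{-\kappa'k}$ to the normalizing sum. Since $\kappa'\ge1/k$, for $|j-qP|\ge k$ we get
\[
\Pr(J=j\mid\mathbf x)\le(g_j/W)\,e^{1-|j-qP|/k}.
\]
Apply (F3) to $U_j=\Phi(x_{(j)})$. As $\phi\le1$, we have $W\ge U_{i+k}-U_i$, so
\[
\E W^{-2}\le\frac{P(P-1)}{(k-1)(k-2)}\le\frac{CP^2}{k^2}.
\]
The bound $1-\Phi(|x|)\le\frac12e^{-x^2/2}\le2\phi(x)$ shows that $\log\{\Phi/(1-\Phi)\}$ has derivative at least $1/2$. Therefore
\[
g_j\le2\log\frac{U_{j+1}}{U_j}+2\log\frac{1-U_j}{1-U_{j+1}},\qquad(\E g_j^2)^{1/2}\le\frac{C}{\min(j,P-j)}.
\]
By the Cauchy--Schwarz inequality, for $|j-qP|\ge k$,
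\[
\Pr(J=j)\le\frac Ck\cdot\frac{P}{\min(j,P-j)}\,e^{-|j-qP|/k}\le\frac Ck\,e^{-|j-qP|/(2k)}.
\]
For the last step, let $w_0=\min(q,1-q)/2$. If $|j-qP|\le w_0P$, the ratio $P/\min(j,P-j)$ is bounded. Otherwise it is at most $P\le e^{w_0P/(2k)}$, for $P\ge P_0$. Summing over $j$ gives $J-qP=O_*(k)=O_*(P\eta)$.

\emph{Location.} In both cases $F_P(y)=J/P$, so (F2) gives
\[
w:=|\Phi(y)-q|\le D+|J/P-q|=O_*(\delta).
\]
The function $\Phi^{-1}$ is Lipschitz on $[q-w_0,q+w_0]$, and always $|y|\le M:=\max_j|x_j|$. Considering $w\le w_0$ and $w>w_0$ separately, we get $|y-\Phi^{-1}(q)|\le Cw+Cw^2M$. A union bound gives $M=O_*(\log P)$, and $\delta\log P\le C$. So the right side is $O_*(\delta)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:stat}}
\begin{proof}
The claim for $(l,u)$ is Lemma \ref{lem:pq}. That lemma also applies to the cut points $\theta+\tau y_1$ and $\theta+\tau y_2$ and their ranks $J_1$ and $J_2$. Let $N=\#\{j:y_1<x_j<y_2\}$. The counts $P_l$, $P_u$ and $N$ are within one of $J_1$, $P-J_2$ and $\max(J_2-J_1,0)$, respectively. Since $1/\kappa\le P\eta$, the claim for $(a,b)$ follows, and $e_0:=P_c^*-N=O_*(P\eta)$.

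Because $l^*$ and $u^*$ are $O_*(\tau\nu)$, the noise terms satisfy $e_k:=s_k^*-s_k=O_*(P\eta\tau^k\nu^k)$ for $k=1,2$. With $T_k=\int_{y_1<x<y_2}x^k\,dF_P(x)$,
\[
m_1=T_1+\frac{e_1-\theta e_0}{P\tau},\qquad m_2=T_2+\frac{e_2-2\theta e_1+\theta^2e_0}{P\tau^2}.
\]
Thus $m_k=T_k+O_*(\eta\nu^k)$.

Integration by parts shows that replacing $F_P$ by $\Phi$ changes $T_k$ by at most $CD(1+y_1^2+y_2^2)$. Since $x^k\phi(x)$ is bounded, moving the endpoints to $l_0$ and $u_0$ then changes it by at most $C(|y_1-l_0|+|y_2-u_0|)$. Both changes are $O_*(\delta)$, so $T_k=\mu_k+O_*(\delta)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:det}}
\begin{proof}
All releases near $S^0$ are regular, since $c_0\mu_2>\mu_1^2$. A degenerate release therefore has $\Delta\ge1/C$, and $\Delta_1\ge1/C$ if the variance is fixed. The claims then follow from $|\hat\theta^*-\theta|\le\tau\max(|l|,|u|)\le\tau\min(C+\Delta_1,R)$. From now on the release is regular.

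\emph{The basic inequality.} Take any $r>0$ if the variance is estimated, and $r=\tau$ if it is fixed. Use the coordinates of $S_r$ and the parameters $d=(t-\theta)/v$ and $h=r/v$, so that $h=1$ when the variance is fixed. Define
\begin{align*}
Q(d,h)&=cd^2-2m_1dh+m_2h^2,\\
F(d,h)&=a\log\Phi(hl-d)+b\log\Phi(d-hu)+\tilde c\log h-\tfrac12Q(d,h),
\end{align*}
with $\tilde c=c$ for the MLE and $\tilde c=c-3/P$ for the posterior mean. Regularity gives $a,b,c\in[0,1]$ and $c\ge\tilde c\ge c_0/4$. It also makes $F$ concave in the free parameters, with $e^{PF}$ having Gaussian tails and vanishing as $h\to0$. So the maxima and integrals below exist.

We claim that there is a point $(d,h)$ with
\begin{equation}\label{eqn:near}
\hat\theta^*-\theta=rd/h\qquad\text{and}\qquad F(d,h)\ge F(0,1)-3/P.
\end{equation}
For the MLE, $PF$ equals $ll^*$ up to a constant, and we take its maximizer. For the posterior mean, take the mean $(\bar d,\bar h)$ of the density $f\propto e^{PF}$ on the free parameters. The inequality holds by (F4), as $\log16<3$. With the variance fixed, $f$ is the posterior, and the identity is clear. With the variance estimated, the prior is proportional to $h^{-2}$ in the new parameters and the likelihood is proportional to $h^3f$. The posterior is thus $hf/\bar h$, under which $d/h$ has mean $\bar d/\bar h$. This proves the claim.

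Now bound the two $\log\Phi$ terms of $F$ by their tangent planes at $(0,1)$, using (F1), and expand the other terms exactly. Eqn \eqref{eqn:near} yields
\begin{equation}\label{eqn:basic}
\tilde c\,(h-1-\log h)+\tfrac12Q(d,h-1)\le G_1d+G_2(h-1)+3/P,
\end{equation}
where $G=\nabla F(0,1)$ is given by
\[
G_1=m_1-a\lambda(l)+b\lambda(-u),\qquad G_2=\tilde c-m_2+al\lambda(l)-bu\lambda(-u).
\]
The first term of Eqn \eqref{eqn:basic} is nonnegative. At $S^0$, Eqn \eqref{eqn:mu} gives $G_1=0$ and $|G_2|\le3/P$.

\emph{Variance fixed.} Eqn \eqref{eqn:basic} reads $cd^2/2\le G_1d+3/P$, so $|d|\le C(|G_1|+P^{-1/2})$. Since $\lambda$ is Lipschitz and $a,b\in[0,1]$, we have $|G_1|\le C\Delta_1$. This is the first claim.

\emph{Variance estimated.} First take $r=\tau R$. Every coordinate of $S_r$ then lies in $[-1,1]$, so $|G|\le C$, and Eqn \eqref{eqn:basic} gives
\[
\tilde c\,(h-1-\log h)+\tfrac c2d^2\le C(1+h)(1+h+|d|)\le\tfrac c4d^2+C(1+h)^2.
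\]
Hence $|d|\le C(1+h)$, and $-\log h\le C$ whenever $h\le1$. So $|d/h|\le C$, that is, $|\hat\theta^*-\theta|\le C\tau R$.

Next take $r=\tau$. At $S^0$ the form $Q$ is positive definite. So there is a constant $\gamma>0$ such that, for $\Delta\le\gamma$, the eigenvalues of $Q$ are at least $1/C$ and $|G|\le C(\Delta+1/P)$. Eqn \eqref{eqn:basic} then gives $|d|+|h-1|\le C(\Delta+P^{-1/2})$. For $\gamma$ small and $P_0$ large this forces $h\ge1/2$, and so $|\hat\theta^*-\theta|\le C\tau(\Delta+P^{-1/2})$. If instead $\Delta>\gamma$, the same bound follows from the previous paragraph, because $R\le C(1+\Delta)\le C\Delta$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm}}
\begin{proof}
By Lemma \ref{lem:stat},
\[
\Delta_1=O_*(\delta+\eta\nu),\qquad\Delta=O_*(\delta+\eta\nu^2),\qquad R=O_*(1+\nu\sqrt\eta).
\]
Let $A$ be the root MSE. With the variance fixed, Lemma \ref{lem:det} gives $A\le C(\tau\delta+|\theta|\eta)$. With the variance estimated, it gives both
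\[
A\le C(\tau\delta+\theta^2\eta/\tau)\qquad\text{and}\qquad A\le C(\tau+|\theta|\sqrt\eta).
\]
Use the first bound if $\tau\ge|\theta|\sqrt\eta$, and the second otherwise. In every case $A^2\le C(\tau^2\delta^2+B)$, and $\tau^2\delta^2\le2\sigma^2/n+2\tau^2\eta^2$.

For the stated rates, note that $\sigma^2/n\le\sigma^2/P$ and $\tau\le\sigma$. If $\kappa$ is bounded away from zero, then $\eta=O(P^{-1})$. If $\kappa\ge P^{-1/2}$, then $\eta^2\le4/P$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}
\begin{proof}
Condition on the data and on $l^*$ and $u^*$. When $a,b\ge0$ and $c>0$, the maximizer is $\theta+\tau d$, where $d$ solves
\[
m_1=\psi(d):=cd+a\lambda(l-d)-b\lambda(d-u).
\]
By (F1), $c\le\psi'\le1$.

(1) Suppose that $a,c>0$, $(a+c)(1+\lambda(l))\le1$ and $2\le m_1\le3$. For $x\ge0$ we have $\psi(x)\le(a+c)x+a\lambda(l)\le(a+c)x+1$, so $d\ge1/(a+c)$. The vector $(a,c,m_1)$ has a positive continuous conditional density on $\mathbb R^3$, and the integral of $(a+c)^{-2}$ over this region diverges.

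(2) Here $\psi$ is fixed by the conditioning. As $\psi$ is 1-Lipschitz, the conditional variance of $d$ is at least that of $m_1$, which is a constant multiple of $(u-l)^2/(P\kappa)^2$. Lemma \ref{lem:stat} gives $\E(u-l)^2\ge1/C$, and the lower bound follows. For $\kappa=P^{-3/4}$ and $n=P\lceil\log P\rceil$ it has order $P^{-1/2}/\log P$, whereas Eqn \eqref{eqn:target} would give $O(P^{-3/4})$.
\end{proof}

\end{document}
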